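# How Many Bosons Does Tensor PCA Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms for tensor PCA use $n$ bosons in $N$ modes, and $n$ sets the exponent of their runtime. Recent proposals try to lower $n$ with chosen input states and sequences of filters. We ask how far this can go if any input state and any operators built from the tensor are allowed, including operators that create and destroy bosons. For a spike of strength $\beta N^{-p/4}$ with $\beta$ small, we show that $(1+o(1))(w_p/\beta^2)^{2/(p-2)}$ bosons suffice, where $w_p$ is the critical coupling of the planar one-matrix model. For even $p$ we prove that no polynomial statistic of bounded degree manages with fewer. At $p=4$ the answer is $1/(48\beta^2)$. The proof determines the leading growth constant of $p$-regular graphs of bounded cutwidth. For odd $p$ our algorithm uses new many-body interactions. At $p=3$ they lower the number of bosons by a factor $4/(3\sqrt3)$ relative to Wick-ordered statistics of the usual Hamiltonian. We do not prove a converse for odd $p$.

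---

Tensor PCA asks us to detect a rank-one "spike" added to a Gaussian tensor with $p$ indices, each of dimension $N$. The spectral methods of Refs. [2, 3] turn the tensor into a Hamiltonian for $n$ bosons. More bosons detect a weaker spike, but the classical runtime is about $N^n$ and the quantum runtime about $N^{n/4}$. Any constant factor saved in $n$ is therefore a polynomial speedup.

Hastings [1] recently proposed such a saving. Instead of waiting for the spike to produce the largest eigenvalue, he filters a chosen input state, in one step or several, with the aim of halving $n$. His analysis needs a bound on the density of states that is no longer available after the improved norm bound of Kothari and Xu [4]. This suggests a question that refers to no particular Hamiltonian. Suppose we may prepare any states from the tensor, apply any interactions, and create or discard bosons as we go. How many bosons must be present at once?

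Up to constants, $\beta^{-4/(p-2)}$ bosons are known to suffice [4, 5], and this matches the low-degree bound [6]. Here the constant is the whole question. Sharp thresholds for the Kikuchi matrix are known at levels below $3p/4$ [7]. Ref. [8] describes its limiting spectrum at every fixed level, using partially commuting semicircular variables, but leaves the exact threshold aside. Both concern one fixed operator.

Let us explain how the constant arises. A computation with $n$ bosons evaluates tensor networks of cutwidth at most $n$. Each network carries a small, nearly independent piece of evidence for the spike, so detection is possible when there are enough networks. We must therefore count regular graphs of bounded cutwidth. For bounded treewidth, related counts have been determined up to a factor per vertex that is logarithmic in the width [9]. We need the factor $1+o(1)$.

Interactions that conserve the number of bosons give heaps of pieces [10], which are easy to count. The difficulty is that general networks have cuts that rise and fall, and there is no canonical order in which to read them. We show that for even $p$ this freedom gains nothing. We cut each network at carefully chosen peaks, as in the thin position of knots and three-manifolds [11]. Each descent from a peak is read forward, and each ascent is read backward. The costs of the two readings cancel at leading order.

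We should be clear about the scope. The converse covers ordinary polynomials of any fixed degree, with a bound independent of the degree, and Wick-ordered polynomials of degree $o(\sqrt N)$. The filters of Ref. [1] have degree growing with $N$, so what is covered is their Wick-ordered versions and their fixed-degree analogues. The converse bounds the number of bosons, not the runtime of arbitrary algorithms. We treat only detection, and our algorithm is classical.

Section I sets up the problem and states the main results, Theorems 1 and 2. Section II gives the algorithm and reduces detection to counting. Section III counts heaps. Sections IV and V prove the converse. Section VI explains why a matrix model appears.

## I. Background Results

Fix $p\ge3$. We observe
$$T=\lambda v^{\otimes p}+G,\qquad |v|^2=N,$$
where $G$ has independent standard Gaussian entries. We write $\mathbb E_0$ for the case $\lambda=0$ and $\mathbb E_1$ for the case $\lambda=\beta N^{-p/4}$. We take $N\to\infty$ at fixed $\beta$. Nothing below depends on the direction of $v$.

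A *network* $\Gamma$ on $L$ vertices is a pairing of their $pL$ half-edges, which are numbered $1,\dots,p$ at each vertex. Loops and multiple edges are allowed. Isomorphisms preserve the numbering. Place $T$ at each vertex, contract along the edges, and multiply by $N^{-pL/4}$. Call the result $m_\Gamma$.

For a set $S$ of vertices, the *cut* $\partial S$ is the number of edges leaving $S$. The network has *cutwidth* at most $n$ if its vertices can be ordered so that every initial segment has cut at most $n$.

An **$n$-boson statistic of degree $D$** is a linear combination of the $m_\Gamma$ with $L\le D$ and cutwidth at most $n$. The coefficients may depend on $N$.

Each such network can be evaluated in $O(LN^{n+p})$ operations by sweeping through it while holding a tensor with at most $n$ indices. Conversely, take a product of normal-ordered operators, each formed by contracting creation and annihilation operators with one another and with at most one copy of $T$. If no more than $n$ bosons are ever present, its vacuum expectation is an $n$-boson statistic. This includes the squared norm of the unnormalized input state of Ref. [1] after any sequence of polynomial filters.

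The Wick-ordered network is ${:}m_\Gamma{:}=\mathbb E_{G'}\,m_\Gamma(T+iG')$, with $G'$ an independent copy of $G$. These are essentially the tensor cumulants of Ref. [12]. By Wick's theorem,
$$\mathbb E_1{:}m_\Gamma{:}=\beta^L,\qquad \mathbb E_0\,{:}m_\Gamma{:}\,{:}m_{\Gamma'}{:}=\sum_\tau N^{c(\Gamma,\tau\Gamma')-pL/2}.\tag{1}$$
Here $\tau$ runs over bijections between the vertex sets, and $c$ counts the cycles in the union of two pairings. Since $c=pL/2$ only for equal pairings, nonisomorphic networks are asymptotically orthogonal, and ${:}m_\Gamma{:}$ has squared norm tending to $|\mathrm{Aut}\,\Gamma|$.

Let $a_n(L)$ be the number of networks on $L$ labeled vertices with cutwidth at most $n$, and set
$$Z_n(w)=\sum_L a_n(L)\frac{w^L}{L!}=\sum_{[\Gamma]}\frac{w^L}{|\mathrm{Aut}\,\Gamma|}.$$
The cutwidth of a disjoint union is the maximum over its parts, so $\log Z_n$ is the same sum over connected networks. Let $w(n)$ be the radius of convergence.

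Finally, let
$$U(R,\sigma)=\sum_a\frac{p!}{a!^2\,(p-2a)!}R^a\sigma^{p-2a},$$
and let $w_p$ be the supremum of the $g>0$ for which
$$R=1+gR\,\partial_RU,\qquad \sigma=g\,\partial_\sigma U\tag{2}$$
has a nonnegative solution. These are the planar equations of the Hermitian matrix model with interaction $g\,\mathrm{tr}X^p$ [13, 14], although the proofs use only the definition. For $p=2q$ we may take $\sigma=0$, which gives
$$w_p=\frac{(q-1)!^2}{p!\,\rho^{\,q-1}},\qquad \rho=\frac q{q-1}.\tag{3}$$
Thus $w_4=1/48$ and $w_6=1/405$. For $p=3$, put $y=6g\sigma$. Then $36g^2=y(1-y)(1-y/2)$, and maximizing over $0<y<1$ gives $w_3^2=1/(108\sqrt3)$.

**Theorem 1.** *Let $n_*=(w_p/\beta^2)^{2/(p-2)}$. For every $\epsilon>0$, the following hold for all sufficiently small $\beta$.*

*(a) For every $p\ge3$ and $n=\lceil(1+\epsilon)n_*\rceil$, an $n$-boson statistic detects the spike with error probability $o(1)$, in time $N^{n+p+o(1)}$.*

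*(b) If $p$ is even and $n\le(1-\epsilon)n_*$, then $Z_n(\beta^2)<\infty$, and for every $D$,*
$$\limsup_{N\to\infty}\ \sup_f\frac{(\mathbb E_1f)^2}{\mathbb E_0f^2}\le Z_n(\beta^2),$$
*where $f$ ranges over $n$-boson statistics of degree $D$. For combinations of Wick-ordered networks of cutwidth at most $n$, the same bound holds with $D=o(\sqrt N)$.*

Applying (b) to $f-\mathbb E_0f$ shows that the spike moves no such statistic by more than a bounded number of standard deviations. Theorem 1 follows from Lemma 2 below and the following count.

**Theorem 2.** *For every $p\ge3$ we have $\limsup_{n\to\infty}n^{p/2-1}w(n)\le w_p$. For even $p$, the limit exists and equals $w_p$.*

For example, after dividing out the $4!$ numberings at each vertex, four-regular multigraphs of cutwidth at most $n$ grow at the rate $(2+o(1))n$ per unlabeled vertex.

## II. The Algorithm

Wick ordering subtracts contractions between distant vertices, and these can increase the cutwidth. We first show that the contractions that matter do not. The subtraction is in the spirit of BPHZ renormalization.

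**Lemma 1.** *Let $\Gamma$ have cutwidth at most $n$. There is an $n$-boson statistic $\tilde m_\Gamma$, equal to $m_\Gamma$ plus terms of lower degree, such that $\tilde m_\Gamma-{:}m_\Gamma{:}$ is a combination of Wick-ordered networks with coefficients $O(N^{-1/2})$.*

*Proof.* Let $M$ be a set of disjoint pairs of vertices. For each pair, add $p$ links joining equally numbered half-edges, and delete the two vertices. The edges and links splice together into a network $\Gamma/M$ and some number $\ell(M)$ of closed circles. Wick's theorem gives
$$m_\Gamma=\sum_M N^{\omega(M)}\,{:}m_{\Gamma/M}{:}\,,\qquad \omega(M)=\ell(M)-\tfrac p2|M|.$$
Call $M$ *dominant* if $\omega(M)\ge\omega(M')$ for all $M'\subseteq M$.

We claim that if $M$ is dominant then no cut of $\Gamma/M$ exceeds the corresponding cut of $\Gamma$. Let $A\subseteq M$ consist of the pairs separated by a set $S$. In all, $\partial S+p|A|$ edges and links cross the cut. Each cut edge of $\Gamma/M$ uses at least one of them, and each circle through a pair in $A$ uses at least two. By dominance, the number of such circles is $\ell(M)-\ell(M\setminus A)\ge p|A|/2$. This proves the claim.

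For $M'\subseteq M$, the number $\ell(M')$ counts the circles of $M$ that use only pairs in $M'$. So $\omega$ is supermodular on the subsets of $M$, and a union of dominant subsets of $M$ is dominant. Hence $M$ has a largest dominant subset $M^*$. If $M\neq\emptyset$ and $M^*=\emptyset$, then $\omega(M)\le-1/2$. Otherwise a nonempty subset maximizing $\omega$ would be dominant.

Define integers $\nu(M)$ for dominant $M$ by requiring that $\sum_{M'\subseteq M}\nu(M')$, taken over dominant $M'$, be $1$ for $M=\emptyset$ and $0$ otherwise. Set
$$\tilde m_\Gamma=\sum_{M'\text{ dominant}}\nu(M')N^{\omega(M')}m_{\Gamma/M'}.$$
Expand each term by Wick's theorem. The total coefficient of $N^{\omega(M)}{:}m_{\Gamma/M}{:}$ is the sum of $\nu$ over the dominant subsets of $M^*$. So only the terms with $M^*=\emptyset$ survive. ∎

> **Algorithm 1.** Given $n$ and $D$:
>
> 1. List the connected networks with $1\le L\le D$ and cutwidth at most $n$, up to isomorphism. Let $z=\sum\beta^{2L}/|\mathrm{Aut}\,\Gamma|$.
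> 2. Compute $f=\sum\beta^L\tilde m_\Gamma/|\mathrm{Aut}\,\Gamma|$ by sweeping.
> 3. Report a spike if $f>z/2$.

**Lemma 2.** *If $Z_n(\beta^2)=\infty$, then Algorithm 1, with $D\to\infty$ slowly enough, has error probability $o(1)$ and takes time $N^{n+p+o(1)}$. If $Z_n(\beta^2)<\infty$, the bounds in Theorem 1(b) hold.*

*Proof.* Fix $D$. Expand ${:}m_\Gamma{:}$ in the spiked case according to the set $A$ of vertices that carry the spike. The other vertices span $e$ edges, where $2e=p(L-|A|)-\partial A$. So this term has $L^2$ norm
$$O\big(N^{-pL/4}\,(\lambda N^{p/2})^{|A|}\,N^{e/2}\big)=O(N^{-\partial A/4}).$$
For connected $\Gamma$, it follows that $\tilde m_\Gamma(T)={:}m_\Gamma{:}(G)+\beta^L+o(1)$ in $L^2$. By (1), the mean of $f$ tends to $0$ without the spike and to $z$ with it, and both variances tend to $z$. Each error probability is at most $4/z+o(1)$. If $Z_n(\beta^2)=\infty$, then $z\to\infty$ as $D\to\infty$.

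For the converse, the $\tilde m_\Gamma$ span all $n$-boson statistics of degree $D$, by triangularity. Their Gram matrix tends to $\mathrm{diag}(|\mathrm{Aut}\,\Gamma|)$ and their spiked means tend to $\beta^L$. Cauchy–Schwarz gives the bound $Z_n(\beta^2)$.

For Wick-ordered statistics, write $f=\sum_\Gamma b_\Gamma\,{:}m_\Gamma{:}/L!$ as a sum over labeled networks, with $b$ invariant under relabeling vertices. With $e=pL/2$, the matrix $N^{c(\Gamma,\Gamma')-e}$ on all pairings has unit diagonal and row sums $N(N+2)\cdots(N+2e-2)/N^e$. These sums are $1+o(1)$ for $L=o(\sqrt N)$. Thus $\mathbb E_0f^2=(1+o(1))\sum b_\Gamma^2/L!$, while $\mathbb E_1f=\sum b_\Gamma\beta^L/L!$. Cauchy–Schwarz applies again. ∎

Remark: vertices may also carry independent auxiliary Gaussian tensors, as in the noise splitting used in Ref. [1]. The proofs are unchanged if we contract only equal tensors, since a Wick-ordered network containing an auxiliary tensor has mean zero in both cases.

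## III. Counting Heaps of Trees

We now prove the first half of Theorem 2.

A *diagram* is a network that also has $m$ labeled input legs and $k$ labeled output legs, with no two inputs paired and no two outputs paired. In computing $\partial S$, the inputs count as inside $S$ and the outputs as outside.

A *balanced tree* is a tree of vertices in which each vertex has equally many half-edges marked as inputs and as outputs. Its other half-edges form the edges of the tree. For even $p$, the only balanced tree is a single vertex, which is the usual interaction. For odd $p$, the two-vertex trees give the Hamiltonian of Ref. [3], and the larger trees are new.

Choose a family of balanced trees, closed under relabeling. Let $\Phi_g(z)=\sum_jc_jz^j$ be the sum of $g^Vz^j/V!$ over its members, where $V$ is the number of labeled vertices and $j$ the number of inputs. Counting half-edges gives $j-1=(p/2-1)V$.

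For the family of all balanced trees, rooting at an input gives $\Phi_g'(R)=g\,\partial_RU(R,\sigma)$. Here $\sigma$ counts trees with one dangling tree edge, so it is the least solution of $\sigma=g\,\partial_\sigma U$. By monotone iteration, (2) therefore has a solution exactly when
$$\frac1R+\Phi_g'(R)\le1\quad\text{for some }R>0.\tag{4}$$

Take $k$ strands. A *letter* is a tree whose inputs are attached to distinct strands. At each vertex, the strand entering the $i$th input half-edge continues from the $i$th output half-edge. A *heap* is a word in these letters, where letters on disjoint strands commute. Give each vertex weight $w$.

**Lemma 3.** *Fix a finite nonempty family and put $w=gk^{1-p/2}$. If (4) fails, the total weight of heaps diverges for all large $k$. If (4) holds, it converges at every smaller $w$.*

*Proof.* The Cartier–Foata formula [10] says that the generating function of heaps on $i$ strands is $1/\mu_i$. Here $\mu_i$ is the sum, over sets of pairwise disjoint letters, of the product of their weights times $(-1)^{\text{number of letters}}$. As in Ref. [15], we study the ratios $r_i=\mu_{i-1}/\mu_i$. Separating the letter on strand $i$ gives
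$$\frac1{r_i}=1-\sum_jjc_j\,\frac{(i-1)^{\underline{j-1}}}{k^{j-1}}\,r_{i-1}\cdots r_{i-j+1},$$
where an underlined exponent denotes a falling factorial.

If (4) holds, induction gives $0<r_i\le R$ for $i\le k$, at this $w$ and at every smaller one. So $\mu_k$ has no zero in $[0,w]$, and Pringsheim's theorem gives convergence.

If (4) fails, then $1/R+\Phi_g'(R)\ge1+\gamma$ for some $\gamma>0$ and all $R\ge1$. Suppose the sum converges, so that $1\le r_i<\infty$ for all $i\le k$. Let $J$ bound the number of inputs of a tree. For $i\ge k-\sqrt k$ and large $k$, the recurrence gives
$$\frac1{r_i}\le\max_{1\le l\le J}\frac1{r_{i-l}}-\frac\gamma2 .$$
After $O(J/\gamma)$ steps this is negative, a contradiction. ∎

Different heaps give different diagrams, even if the output labels are ignored. To see this, send a unit of flow along each strand. A vertex set has cut exactly $k$ if and only if every edge leaving it carries flow outward. These sets are the downward closed unions of letters. They are determined by the diagram, and they determine the letters and their order.

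Now let $g>w_p$. The sets of $R$ satisfying (4) for larger and larger finite families are compact and nested, with empty intersection. So (4) fails for some finite family, say with trees of at most $V_0$ vertices.

For even $k$, close each heap by joining its inputs in pairs and its outputs in pairs, discarding any circles without vertices. The result has cutwidth at most $k+pV_0$. A network with $L$ vertices arises from at most $(pL+2k)^{2k}$ heaps, since it suffices to specify the partner of each leg. Hence $w(k+pV_0)\le gk^{1-p/2}$ for large even $k$. As $w(n)$ is nonincreasing, the first half of Theorem 2 follows.

For $p=3$, the two-vertex trees alone have $\Phi_g(z)=18g^2z^2$, and (4) reads $144g^2\le1$. By Lemmas 2 and 3, Wick-ordered statistics built from that interaction, in any order and between any fixed input states, need $1/(144\beta^4)$ bosons. Algorithm 1 needs only $(1+o(1))/(108\sqrt3\,\beta^4)$. The ratio is $4/(3\sqrt3)\approx0.77$.

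## IV. Avalanches, Cores and Ascents

In this section and the next, $p=2q$ is even. Fix a small $\epsilon>0$, take $n$ large, and set
$$w=(1-\epsilon)\,w_p\,n^{1-q}.$$
We exclude vertices all of whose edges are loops. Give a diagram with $V$ labeled vertices, $m$ inputs and $k$ outputs the weight
$$W=\frac{w^V\rho^{(m-k)/2}}{V!\sqrt{m!\,k!}}.$$

For nested vertex sets $S\subseteq S'$, let $[S,S']$ be the diagram lying between the two cuts. Weights multiply under gluing. That is, the total weight of diagrams with a marked cut is obtained by multiplying the total weights of the two sides and summing over the size of the cut. Reflecting a diagram multiplies its weight by $\rho^{k-m}$.

A vertex outside $S$ is *addable* if adding it does not increase the cut. Equivalently, at least half of its non-loop edges lead into $S$. A vertex of $S$ is *removable* if removing it does not increase the cut. An addable vertex stays addable when $S$ grows, and a removable vertex stays removable when $S$ shrinks. So adding addable vertices for as long as possible gives a well-defined closure $\mathrm{cl}(S)$. We call $S$ *closed* if it equals its closure.

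Let $Q$ be a set of inputs. An *avalanche with queue $Q$* is a diagram in which $\mathrm{cl}(\emptyset)$ contains every vertex, and in which every vertex has fewer than half of its non-loop edges attached to inputs outside $Q$.

**Lemma 4.** *For $k\le n$, the avalanches with $k$ inputs and a given queue $Q$ have total weight at most $\rho^{|Q|}$.*

*Proof.* We explore the diagram as one does for bootstrap percolation. Every edge of the current cut is either *queued* or *waiting*. Initially the edges of $Q$ are queued and the others wait. Take the first queued edge, in a fixed order.

* If it ends at a vertex where it and the waiting edges make up half of the non-loop edges, add that vertex and queue its new cut edges.
* Otherwise mark the edge as waiting.

No vertex outside the current set ever has half of its non-loop edges waiting. So when the queue is empty the set is closed, and it contains every vertex.

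The record of these steps determines the diagram up to the labels of its vertices and outputs. The total weight of these relabelings is a product over the added vertices. A vertex that lowers the cut from $k$ to $k-2j$ contributes $w\rho^j/\sqrt{k^{\underline{2j}}}$.

Suppose $u\ge1$ of the $k$ cut edges are queued, and put $\theta=u/k$. We show that the sum, over all possible next steps, of the step's weight times $\rho^{\Delta u}$ is at most $1$. Here $\Delta u$ is the change in the length of the queue.

Marking the edge as waiting contributes $1/\rho=1-1/q$.

A vertex without loops takes $q-1$ waiting edges and some number $j$ of further queued edges. Then the cut falls by $2j$ and $\Delta u=q-1-2j$. These steps contribute
$$wp\binom{p-1}{q-1}\rho^{q-1}(k-u)^{\underline{q-1}}\sum_j\binom qj\frac{(u-1)^{\underline j}}{\rho^j\sqrt{k^{\underline{2j}}}}\ \le\ \frac{1-\epsilon}q\,(1-\theta)^{q-1}\Big(1+\frac\theta\rho\Big)^q+O(1/n),$$
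by (3). Since $q/\rho=q-1$, the product of the two powers is at most $e^{-(q-1)\theta+q\theta/\rho}=1$.

A vertex with a loop takes at most $q-2$ waiting edges, so such steps contribute $O(1/n)$.

The total is at most $1$ for large $n$. Induction on the number of steps proves the lemma. ∎

Call a diagram *flat* if its vertices can be added one at a time without changing the cut. Let $h_k$ be the total weight of flat diagrams with $k$ inputs. Then
$$1\le h_k\le\rho\,h_{k-1}\qquad(1\le k\le n).\tag{5}$$
Indeed, orient the edges by the order of addition. The vertices that cannot be reached from the last input form a flat diagram on the other $k-1$ inputs. The remaining vertices form an avalanche whose queue is the last input.

A *core* is a diagram in which no vertex is addable to the empty set and no vertex is removable from the full set. Let $o$ be the number of its outputs that are attached to vertices.

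**Lemma 5.** *Let $m\le n$ and $0<\eta\le1$. Summing over cores with $m$ inputs, at most $n$ outputs and at most $\eta n$ vertices,*
$$\sum W\rho^{o}\le n^{O(1)}e^{C\eta^{3/2}n},$$
*where $C$ depends only on $p$.*

*Proof.* Suppose $i$ inputs are attached to vertices, so that $m-i=k-o$ inputs pass straight through. Summing over the labels of the legs, the leg factors in $W\rho^o$ come to
$$\sqrt{m^{\underline i}\,k^{\underline o}}\;\rho^{(i+o)/2}\le(\rho n)^{(i+o)/2}.$$
Each vertex has at most $q-1$ inputs and at most $q-1$ outputs. So cores with $d$ internal edges contribute at most $(2d-1)!!\,[x^{2d}]\,e^{P(x)}$, where
$$P(x)=w\sum_{a,b\le q-1}\frac{p!}{a!\,b!\,(p-a-b)!}(\rho n)^{(a+b)/2}x^{p-a-b}.$$
By (3), the coefficient of $x^2$ in $P$ is at most $1/2$. The coefficient of $x^j$ is $O(n^{1-j/2})$ for $j\ge3$, and there are no lower terms.

For $d\ge1$, use $[x^{2d}]e^P\le e^{P(x)}/x^{2d}$ at $x^2=2d$, together with $(2d-1)!!\le\sqrt2\,(2d/e)^d$. This bounds the contribution by $\sqrt2\exp\big(O(d^{3/2}n^{-1/2})\big)$. Now sum over $d\le q\eta n$. ∎

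Fix an integer $s$ independent of $n$. An *ascent* is a diagram in which no vertex is addable to the empty set, and which has a vertex set $S$ with three properties:

* the part after $S$ is flat;
* $S$ can be emptied by removing removable vertices;
* at most $ps$ vertices are removable from $S$.

**Lemma 6.** *For $m\le k\le n$, the ascents with $m$ inputs and $k$ outputs have total weight $n^{O(1)}$.*

*Proof.* Let this weight be $B$. Glue an arbitrary flat diagram $H$ in front of an ascent. We can recover $H$ from the result, as the closure of the empty set. So the glued diagrams have total weight exactly $h_mB$.

We now read a glued diagram backward. Start from the set $H\cup S$, whose cut is $k$, and remove vertices of $H$ for as long as one is removable. Orient $H$ by its order of addition. Inductively, each remaining vertex of $H$ keeps all its incoming edges inside the set, so it is removable only when all its outgoing edges leave the set. Thus the cut stays equal to $k$, and no neighbor of $S$ in $H$ is removed.

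Let $S^*$ be what remains. The part after $S^*$ is flat. The set $S^*$ can be emptied by removals, first of $S$ and then of the rest of $H$. At most $ps$ of its vertices are removable. So the reflection of $[\emptyset,S^*]$ is an avalanche with a queue of at most $p^2s$ edges.

There are $n^{O(1)}$ choices for this queue. Lemma 4 and the rule for reflections give
$$h_mB\le n^{O(1)}\rho^{m-k}h_k.$$
By (5), the right side is at most $n^{O(1)}h_m$. ∎

The factor $\rho^{m-k}$ from the reflection exactly pays for the growth of $h_k$. This is the cancellation described in the introduction.

## V. Multi-Step Decomposition of a Network

Let $\Gamma$ be connected, with at least two vertices and cutwidth at most $n$. We cut it into pieces of the three kinds above.

Call a vertex set $S$ *good* if $\partial S\le n$ and the remaining vertices can be added one at a time with every cut at most $n$. The empty set is good and closed.

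Adding an addable vertex $x$ preserves goodness. Indeed, put $x$ into every set of the given sequence; no cut increases. This is a standard greedy rule for layout problems. Removing a removable vertex also preserves goodness, since we can begin by putting it back.

For $S\supseteq F$, let $\mathrm{core}_F(S)$ be the result of removing removable vertices outside $F$ for as long as possible. It is the largest set between $F$ and $S$ that has no removable vertex outside $F$. It is monotone in $S$, and it is good if $S$ is good.

Fix an integer $t\ge1$, and take $s=p^{t+1}$ in the definition of an ascent.

**Lemma 7.** *Let $F$ be good and closed, and not the whole vertex set. There is a good set $S'\supseteq F$ such that, with $F'=\mathrm{cl}(S')$:*

1. *$[F,S']$ is an ascent;*
2. *at most $|F'\setminus F|/t+p$ vertices are addable to $S'$;*
3. *$\mathrm{core}_F(F')\ne F$.*

*Proof.* Call $S\supseteq F$ *thin* if $\mathrm{core}_F(S)=F$. Call a good thin set a *ridge* if some sequence of at most $s$ additions of addable vertices turns it into a set that is not thin.

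Ridges exist. The whole vertex set is not thin, since it has no removable vertex. Along a good sequence starting at $F$, let $S$ be the last thin set and $x$ the next vertex. Then $x$ is not removable from $S+x$, so it is addable to $S$.

Choose a ridge $S$ with the smallest cut and, subject to that, the fewest vertices. Let $Y$ be the corresponding sequence of additions. Since $F$ is closed, $S\ne F$.

*Every removable $x\in S\setminus F$ has a neighbor in $Y$.* Otherwise $Y$ could still be added to $S-x$. Also $x$ would be removable from $S\cup Y$, so deleting it would not change the core. Then $S-x$ would be a smaller ridge with no larger cut. It follows that at most $ps$ vertices of $S\setminus F$ are removable.

Fix one such vertex $x_0$, which exists because $S$ is thin.

*No sequence $Y'$ of at most $s$ additions to $S$ that avoids the neighbors of $x_0$ can lower the cut.* By minimality, the good thin set $S-x_0$ is not a ridge. The sequence $Y'$ can be added to it, so $(S-x_0)\cup Y'$ is thin. Since $x_0$ is still removable, $S\cup Y'$ is thin too. This set is good, and adding $Y\setminus Y'$ makes it not thin. So it is a ridge, and its cut is at least $\partial S$.

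Starting from $S$, perform $t$ rounds. In each round, add in some order all vertices that are addable at the start of the round and are not neighbors of $x_0$.

None of these additions lowers the cut. Suppose that the addition of $y$ did. Take $y$, its previously added neighbors, their neighbors from strictly earlier rounds, and so on. These are at most $p^{t+1}=s$ vertices. Added to $S$ in their original order, they would lower the cut, which we have excluded.

Let $S'$ be the set at the start of the smallest round. Then $[S,S']$ is flat, which gives property 1. All $t$ rounds lie in $F'$, and $x_0$ has at most $p$ neighbors, which gives property 2. Finally $F'\supseteq S\cup Y$, which gives property 3. ∎

Fix $0<\eta\le1$. A *stage* starts from a good closed set $F$ and has two steps.

1. Choose a largest good set $A\supseteq F$ with $\mathrm{core}_F(A)=A$ and $|A\setminus F|\le\eta n$. We allow $A=F$. Put $F_1=\mathrm{cl}(A)$.
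2. If $F_1$ is the whole vertex set, stop. Otherwise apply Lemma 7 to $F_1$ to obtain $S'$, and put $F_2=\mathrm{cl}(S')$. The next stage starts from $F_2$.

**Lemma 8.** *A stage that performs both steps has $|F_2\setminus F|>\eta n$.*

*Proof.* Let $X=\mathrm{core}_{F_1}(F_2)\setminus F_1$, which is nonempty by Lemma 7. Order $F_1\setminus A$ by time of addition, and put $X$ last. Let $K$ consist of $A$, of $X$, and of every vertex of $F_1\setminus A$ that is joined to $X$ by an increasing path.

No vertex of $K\setminus F$ is removable from $K$:

* A vertex of $A\setminus F$ is not removable even from $A$.
* A vertex of $X$ has the same neighbors in $K$ as in $F_1\cup X$.
* Any other vertex has all its earlier neighbors in $K$, which account for at least half of its non-loop edges. It also has a later neighbor in $K$.

So $\mathrm{core}_F(F_2)$ contains $K$, and hence strictly contains $A$. This set is good and is its own core. By the choice of $A$, it has more than $\eta n$ vertices outside $F$. ∎

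*Proof of the second half of Theorem 2.* Consider the two-step stages with a given number of inputs and with $V>\eta n$ vertices. Each consists of four diagrams.

The first, $[F,A]$, is a core. Since $F$ is closed, the second, $[A,F_1]$, is an avalanche whose queue is the set of $o$ outputs attached to vertices of that core. By Lemmas 4 and 5, these two together have weight at most $n^{O(1)}e^{C\eta^{3/2}n}$.

The third, $[F_1,S']$, is an ascent. It has weight $n^{O(1)}$ by Lemma 6.

The fourth, $[S',F_2]$, is an avalanche whose queue consists of the cut edges at addable vertices. By Lemma 7 there are at most $u=p(V/t+p)$ of these. For any $0<\zeta<1$, its weight is at most
$$\sum_{j\le u}\binom nj\rho^j\le\zeta^{-u}e^{\rho\zeta n}.$$

Choose $\eta$ with $C\sqrt\eta\le\epsilon$. Then take $\zeta=\epsilon\eta/\rho$, and choose $t$ with $(p/t)\log(1/\zeta)\le\epsilon$. None of these depends on $n$. The stages with $V$ vertices then have total weight at most $n^{O(1)}e^{3\epsilon V}$.

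Now lower the vertex weight from $w$ to $e^{-4\epsilon}w$. The total weight of a two-step stage becomes at most
$$n^{O(1)}\sum_{V>\eta n}e^{-\epsilon V}\le\tfrac12$$
for large $n$. A final stage that stops after its first step has finite total weight, by Lemmas 4 and 5.

Every connected network of cutwidth at most $n$ with at least two vertices is a sequence of stages starting from the empty set. So $\log Z_n(e^{-4\epsilon}w)$ is finite, by comparison with a geometric series. Thus
$$n^{q-1}w(n)\ge e^{-4\epsilon}(1-\epsilon)\,w_p$$
for all large $n$. Since $\epsilon$ is arbitrary, Theorem 2 follows, and with it Theorem 1. ∎

## VI. Why a Matrix Model?

The networks we have counted need not be planar, so the appearance of Eq. (2) calls for an explanation. There is an exact identity behind it, valid for every $p$. We do not use it above.

Call a diagram with $k$ inputs and $k$ outputs *linked* if it has no cut smaller than $k$. The heaps of Section III are linked. In this section, weights omit the power of $\rho$, and components without legs are allowed. Let $I_k=\mathbb E\,e^{w\,\mathrm{tr}X^p}$, as a formal power series in $w$, where $X$ is a $k\times k$ GUE matrix with entries of unit variance and $I_0=1$.

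**Lemma 9.** *The linked diagrams with $k$ inputs have total weight $I_{k+1}/I_k$.*

*Proof.* By Wick's theorem, all diagrams with $j$ inputs and $k$ outputs have total weight
$$\mathcal M_{jk}=\frac{\mathbb E\big[\mathrm{He}_j(x)\,\mathrm{He}_k(x)\,e^{wx^p}\big]}{\sqrt{j!\,k!}},$$
where $x$ is a standard Gaussian and $\mathrm{He}_j$ is the Hermite polynomial. By Heine's formula, the leading $k\times k$ minor of $\mathcal M$ is $I_k$.

The vertex sets of minimum cut in a diagram are closed under union and intersection, by submodularity. Cut the diagram at the smallest and at the largest of them. The first part has its output as its only minimum cut. The second part is linked. The third is the reflection of a diagram of the first kind.

Conversely, any three such parts glue to a diagram with these extreme minimum cuts. Menger's theorem supplies edge-disjoint paths through each part, so the two marked cuts are minimum. Intersecting any other minimum cut with the first part shows that it contains that part, and similarly it avoids the third.

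A diagram of the first kind has at most as many outputs as inputs, and has no vertices in the case of equality. So $\mathcal M=\mathcal L\mathcal D\mathcal L^{\mathsf T}$, where $\mathcal L$ is unit lower triangular and the diagonal matrix $\mathcal D$ counts linked diagrams. Taking leading minors gives $\mathcal D_{kk}=I_{k+1}/I_k$. ∎

Thus decomposing networks along minimum cuts is the Gram–Schmidt process for the orthogonal polynomials of the matrix model. Ref. [16] gives a different combinatorial reading of these polynomials, in terms of maps.

We conjecture that Theorem 2 holds with equality for odd $p$ as well. Our argument does not prove this, because for odd $p$ whole trees can be addable when no single vertex is, and Lemma 4 would have to account for them. It also remains open whether the quartic quantum speedup can be obtained with the many-body interactions of Section III at this reduced number of bosons.
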